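# State Minimization for Integer Vector Addition Systems is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many control states an integer vector addition system with states (ℤ-VASS) needs in order to generate a given reachability set, when the number of transitions and the size of their effects are unrestricted. Equality of reachability sets of ℤ-VASS is decidable, but this number turns out not to be computable. For every $k\ge5$, it is undecidable whether a ℤ-VASS with eight counters and $k+1$ states has an equivalent with $k$ states. For ℤ-VASS with resets, the same holds with fifteen counters and every $k\ge4$. Consequently, removing a single state can force a non-recursive increase in size. On the other hand, we show that in any dimension it is decidable whether a ℤ-VASS has a reset-free equivalent with one state, and whether it has one with two states.

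## 1 Introduction

A ℤ-VASS is a finite automaton whose transitions add vectors to a tuple of integer counters. Transitions are never blocked. The reachability set consists of all counter values that occur in any control state. Haase and Halfon [10] showed that this model is algorithmically well behaved, even if transitions may also reset counters (ℤ-VASS$_\mathrm{R}$). Reachability is NP-complete, reachability sets are effectively semi-linear, and inclusion between them is coNEXP-complete. For ordinary VASS, by contrast, inclusion is undecidable [11].

The control states account for much of this complexity: for ℤ-VASS with a single state, inclusion is only $\Pi_2^\mathrm{P}$-complete [5, 10]. It is therefore natural to ask whether the states of a given ℤ-VASS are all needed. Call two machines *equivalent* if their reachability sets coincide. Can one compute an equivalent machine with as few states as possible?

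Since equivalence is decidable, an equivalent machine of least total size can be found by exhaustive search. For states, the search does not obviously terminate, because a state may be traded for more transitions with larger effects. Over free monoids, Hashiguchi [12] showed that this obstacle can be overcome: the least number of states of an automaton with word-labeled transitions for a given regular language is computable. One might expect commutativity to make the task easier.

**Our contribution.** We show that it makes the task impossible. Given a six-state ℤ-VASS of dimension eight, it is undecidable whether five states suffice (Theorem 2). The given machine can be taken to have no simple cycles other than self-loops. The result extends to every larger number of states, and to automata over $\mathbb Z^8$ with accepting states. With resets, it is undecidable in dimension fifteen whether four states suffice (Theorem 10). Without resets, the corresponding questions for one and for two states are decidable in every dimension (Theorem 11).

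The reduction exploits the fact that saving a state can force a machine to have cycles. We construct a set for which any five-state machine must have short transitions in both directions between two particular states. The set does not determine the effects of the resulting cycles. It does constrain all their non-negative combinations, and these constraints suffice to express multiplication.

**Related Work.** We are not aware of earlier work on state minimization for ℤ-VASS. For non-deterministic finite automata, the problem is PSPACE-complete [13]. Minimizing the number of non-terminals of a context-free grammar is undecidable [9], but there equivalence is undecidable as well.

The rational subsets of $\mathbb Z^d$ are the semi-linear sets [7], and upper bounds on the size of semi-linear representations have been studied in, for instance, [2, 4, 14]. Those bounds count linear sets and measure their generators. The number of states is a different measure: every non-empty finite set needs at most two states, and $k$ states can generate exponentially many incomparable cones.

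We borrow several ideas. Counting states by exhibiting incompatible behaviors is a form of the fooling-set method [3]. Expressing multiplication by parallel vectors goes back to von Staudt, and related geometric encodings underlie Abrahamsen's hardness result for covering polygons by convex pieces [1]. Our decision procedure uses the modular separation of linear sets, as in [6].

## 2 Preliminaries

**General Notation.** We write $[d]=\{1,\dots,d\}$. For a finite $P\subseteq\mathbb Z^d$, $P^*$ is the additive monoid generated by $P$. For $v\in\mathbb Z^d$ and $R\subseteq[d]$, the vector $v_{|R}$ is obtained from $v$ by setting the components in $R$ to zero.

**Presburger Arithmetic.** A set $b+P^*$ is *linear*, with *periods* $P$. Finite unions of linear sets are *semi-linear*. They are, effectively, the sets definable in the decidable theory of $\langle\mathbb Z,+,\le\rangle$ [8]. We use two standard facts.

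- **(F1)** If $x+\mathbb N\pi\subseteq B+P^*$ with $B$ finite, then a positive multiple of $\pi$ lies in $P^*$. This holds because the cone spanned by $P$ is closed and rational.
- **(F2)** The set $b+P^*$ contains a vector congruent to $0$ modulo $N$ for every $N\ge1$ if, and only if, $b$ lies in the subgroup generated by $P$.

**Integer Vector Addition Systems.** A *ℤ-VASS* $\mathcal A$ of dimension $d$ consists of a finite set $Q$ of states, a finite set of transitions in $Q\times\mathbb Z^d\times Q$, and an initial configuration $q_0(v_0)$. A transition $(p,y,q)$ has *effect* $y$ and leads from $p(v)$ to $q(v+y)$. In a *ℤ-VASS$_\mathrm{R}$*, a transition also carries a set $R\subseteq[d]$ and leads from $p(v)$ to $q(v_{|R}+y)$. A *run* starts in the initial configuration. As in [10],
$$\mathit{reach}(\mathcal A)=\{v:\text{some run ends in }q(v)\text{ for some }q\in Q\}.$$
As an auxiliary model, a *multi-source ℤ-VASS* has a finite set of initial configurations and no resets. We always assume that unreachable states have been removed.

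We study the following problem, for ℤ-VASS and for ℤ-VASS$_\mathrm{R}$.

> **$k$-STATE MINIMIZATION**
> **Input:** A machine $\mathcal A$.
> **Question:** Is there a machine $\mathcal B$ of the same class, with at most $k$ states, such that $\mathit{reach}(\mathcal B)=\mathit{reach}(\mathcal A)$?

Equivalence is decidable [10], so the problem is recursively enumerable, that is, it lies in $\Sigma_1^0$.

A *cycle* is a closed path of transitions, and its effect is the sum of their effects. In the absence of resets, cycles can be *pumped*: if a run with final value $v$ visits a state on a cycle with effect $c$, then all vectors in $v+\mathbb Nc$ are reachable.

Taking all states into account in $\mathit{reach}(\mathcal A)$ is no restriction. An *automaton over $\mathbb Z^d$* is a ℤ-VASS with $v_0=0$ and a set of accepting states. It accepts the values that are reachable in those states.

**Lemma 1.** *A non-empty set $S$ accepted by a $k$-state automaton over $\mathbb Z^d$ is the reachability set of a ℤ-VASS with at most $k$ states.*

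*Proof.* Delete the states from which no accepting state can be reached. Let $\varphi(q)$ be the effect of some path from $q$ to an accepting state, taking $\varphi(q)=0$ if $q$ is accepting. Replace each transition $(p,y,q)$ by $(p,y+\varphi(q)-\varphi(p),q)$, and start in $q_0(\varphi(q_0))$. This shifts the values in state $q$ by $\varphi(q)$. Now all reachable values lie in $S$, and those in accepting states are unchanged. ∎

## 3 State Minimization for ℤ-VASS is Undecidable

This section proves our main result.

**Theorem 2.** *For every $k\ge5$, $k$-state minimization for ℤ-VASS is $\Sigma^0_1$-complete. This holds already for inputs of dimension eight with $k+1$ states whose only simple cycles are self-loops.*

We first restate Hilbert's tenth problem in terms of vectors in the plane. We then turn an instance into a set $S\subseteq\mathbb Z^8$ that can be generated with $k$ states exactly when the instance has a solution.

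### Planar systems

Let $D=\mathbb N^2\cup(-\mathbb N^2)$. A *planar system* has unknowns $z_1,\dots,z_n\in\mathbb Z^2$ and a non-empty finite set of constraints of two kinds.

- A *linear constraint* is $\sum_{j\in J}z_j\in b+\varepsilon\mathbb N^2$, where $J$ is a multiset of one, two or three indices, $b\in\mathbb Z^2$ and $\varepsilon\in\{+1,-1\}$.
- A *cone constraint* is $\mathbb Nz_i+\mathbb Nz_{i+1}\subseteq D$, where $i<n$.

**Lemma 3.** *Solvability of planar systems is $\Sigma_1^0$-hard.*

*Proof.* By Matiyasevich's theorem [15], it is $\Sigma_1^0$-hard to decide whether a system of equations of the forms $x=1$, $x+y=u$ and $xy=u$ has a solution over $\mathbb N$.

Linear constraints express $z\ge0$, $z=b$, $z+z'=0$ and $z+z'+z''=0$. With auxiliary unknowns, they thus express every equation built from constant vectors and addition.

For $w=(a,b)$ and $w'=(c,d)$ in $\mathbb N^2$, write $w\parallel w'$ if $ad=bc$. This is equivalent to $\mathbb Nw-\mathbb Nw'\subseteq D$. Indeed, if $ad=bc$, then all these combinations are real multiples of one vector of $\mathbb N^2$. Otherwise,
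$$(c+d)w-(a+b)w'=(ad-bc)(1,-1)\notin D.$$
Hence $w\parallel w'$ is expressed by a cone constraint on fresh unknowns $z_i=w$ and $z_{i+1}=-w'$.

For every variable $x$, introduce $w_x,w'_x\in\mathbb N^2$ and require
$$w_x\parallel(1,0),\qquad w'_x\parallel(0,1),\qquad w_x+w'_x\parallel(1,1).$$
This says that $w_x=(x,0)$ and $w'_x=(0,x)$ for some $x\in\mathbb N$. The first two forms of equations are then linear, and $xy=u$ becomes $(1,0)+w'_x\parallel w_y+w'_u$. ∎

Fix a planar system $\mathcal E$. The unknown $z_j$ will be part of the effect of a cycle, and three further counters will record which cycles have been taken. Put
$$\eta_0=(1,0,0),\qquad \eta_j=(1,4^j,16^j),\qquad \kappa_j=\eta_0+\eta_j\qquad(j\in[n]).$$
Let $K=\{\kappa_1,\dots,\kappa_n\}^*$ and $H=\{0,\eta_0,\dots,\eta_n\}+K$. We call vectors in $\mathbb Z^3$ *heights*, and we call the first component of a height its *level*. The elements of $H$ of even level are exactly those of $K$.

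With each constraint $c$ we associate a set $H_c$ of heights and a set $G_c\subseteq\mathbb Z^2$.

- For a linear constraint, $H_c=\{\sum_{j\in J}\kappa_j\}$ and $G_c=b+\varepsilon\mathbb N^2$.
- For a cone constraint, $H_c=(\mathbb N\kappa_i+\mathbb N\kappa_{i+1})\setminus\{0\}$ and $G_c=D$.

**Lemma 4.** *Let $\lambda\in\mathbb N^n$.*

*(a) For a linear constraint $c$, we have $\sum_j\lambda_j\kappa_j\in H_c$ if, and only if, $\lambda$ is the multiplicity vector of $J$.*

*(b) For a cone constraint $c$, we have $\sum_j\lambda_j\kappa_j\in H_c\cup\{0\}$ if, and only if, $\lambda_j=0$ for all $j\notin\{i,i+1\}$.*

*Consequently, $z_1,\dots,z_n$ solve $\mathcal E$ if, and only if, for all $c$ and all $\lambda\in\mathbb N^n$,*
$$\textstyle\sum_j\lambda_j\kappa_j\in H_c\ \Longrightarrow\ \sum_j\lambda_jz_j\in G_c.\tag{1}$$

*Proof.* In (a), the level gives $\sum_j\lambda_j=|J|\le3$. So the $\lambda_j$ are base-4 digits of the second component, and they are determined by it.

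For (b), consider the linear form
$$h\mapsto h(3)-(4^i+4^{i+1})\,h(2)+\tfrac12\,4^{i}4^{i+1}\,h(1).$$
It maps $\kappa_j$ to $(4^j-4^i)(4^j-4^{i+1})$. This value is zero for $j\in\{i,i+1\}$ and positive for all other $j$. ∎

### The set $S$

We write vectors of $\mathbb Z^8$ as $(\tau;\alpha,\beta;h;z)$. Here $\tau\in\mathbb Z$ is the *tag*, $\alpha,\beta\in\mathbb Z$ are the *markers*, $h\in\mathbb Z^3$ is the height, and $z\in\mathbb Z^2$ is the *data*. The pair $(\tau,h)$ is the *cell* of the vector. We abbreviate $(\tau;0,0;h;z)$ by $\langle\tau,h,z\rangle$.

Choose pairwise distinct odd numbers greater than $1$: a number $\tau_c$ for each constraint $c$, numbers $\sigma_0,\dots,\sigma_n$, and a number $M$ larger than all the others. Let $\Theta$ consist of these numbers together with $-1$ and $1$.

We define a set $T$ of vectors with cells in $\Theta\times H$ and markers in $\mathbb N$. The following cells are *special*, and the table states which of their vectors belong to $T$.

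| Row | Tag | Height | Vectors in $T$ |
|---|---|---|---|
| 1 | $-1$ or $M$ | $0$ | $\alpha\beta=0$ and $z=0$ |
| 2 | $\tau_c$ | $0$ | $\beta=0$ and $z=0$ |
| 3 | $1$ | $0$ | $\alpha=0$ and $z=0$ |
| 4 | $\sigma_j$, for $0\le j\le n$ | $\eta_j$ | $z=0$ |
| 5 | $\tau_c$ | $\eta_0$ | none |
| 6 | $1$ | $\eta_1,\dots,\eta_n$ | none |
| 7 | $\tau_c$ | any $h\in H_c$ | $z\in G_c$ |

All other cells in $\Theta\times H$ are *free*. In a free cell, $T$ contains every vector with $\alpha,\beta\in\mathbb N$ and $z\in\mathbb Z^2$. Let $F\subseteq T$ consist of the vectors in rows 1–4.

Rows 1–3 will single out two states, each of which increments one marker. Row 4 will force transitions between these two states, and rows 5 and 6 will fix their directions. Row 7 will test the resulting cycles.

We first generate $T\setminus F$ with two states, whether or not $\mathcal E$ is solvable. The multi-source ℤ-VASS $\mathcal C$ has states $r_+$ and $r_-$. The self-loops at $r_\varepsilon$ add $1$ to either marker, add $\varepsilon$ to either data component, or add some $4\kappa_j$ to the height. The initial configurations are:

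- $r_+\langle0,0,0\rangle$ and $r_-\langle2,0,0\rangle$;
- $r_\varepsilon\langle\tau_c,h,b\rangle$, for each linear constraint $c$ with $H_c=\{h\}$ and $G_c=b+\varepsilon\mathbb N^2$;
- $r_+\langle\tau_c,h,0\rangle$ and $r_-\langle\tau_c,h,0\rangle$, for each cone constraint $c$ on $z_i,z_{i+1}$ and each $h=\lambda\kappa_i+\mu\kappa_{i+1}\ne0$ with $0\le\lambda,\mu\le4$.

Finally, let $Y$ be the finite set of free cells $(\tau,h)$ such that $h=\eta+\sum_j\lambda_j\kappa_j$ for some $\eta\in\{0,\eta_0,\dots,\eta_n\}$ and some $\lambda_j\in\{0,\dots,7\}$. For each $(\tau,h)\in Y$, there is a transition from $r_+$ to $r_-$ with effect $\langle\tau,h,0\rangle$.

**Lemma 5.** *The vectors in $\mathit{reach}(\mathcal C)$ with odd tag are exactly those of $T\setminus F$. The vectors with even tag and level at most $1$ are exactly those of*
$$\{0\}\times\mathbb N^2\times\{0\}\times\mathbb N^2\qquad\text{and}\qquad\{2\}\times\mathbb N^2\times\{0\}\times(-\mathbb N^2).\tag{2}$$

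*Proof.* We first show that the free cells are exactly the cells $(\tau,h+4\kappa)$ with $(\tau,h)\in Y$ and $\kappa\in K$. Note that a special cell of level greater than $6$ belongs to a cone constraint.

Suppose that $h\in H$ and that $(\tau,h+4\kappa_j)$ is special. Then $\tau=\tau_c$ for a cone constraint $c$, and $h$ has even level. By Lemma 4(b), $h\in H_c\cup\{0\}$, so $(\tau,h)$ is special. Hence adding $4\kappa_j$ preserves freeness.

Next let $(\tau,h)$ be free, where $h=\eta+\sum_l\lambda_l\kappa_l$ and $\lambda_j\ge8$. Then $h-4\kappa_j$ has level at least $8$. If its cell were special, it would belong to a cone constraint $c$, and $\eta$ would be $0$. As $\lambda_j-4>0$, Lemma 4(b) would give $h\in H_c$, a contradiction. So we can subtract such vectors until we arrive in $Y$.

There are four kinds of runs of $\mathcal C$.

1. Runs from $r_+\langle0,0,0\rangle$ that move to $r_-$ can add arbitrary data. By the above, they yield exactly the vectors of $T$ in free cells.
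2. Runs that start with a tag $\tau_c$ and never change state yield all vectors in row 7. They yield nothing else outside the free cells.
3. Runs that start with a tag $\tau_c$ and change state end with an even tag and level at least $2$.
4. Runs that start with tag $0$ or $2$ and never change state yield the sets (2), and otherwise only vectors with even tag and level at least $8$. ∎

Fix $m\ge0$; this parameter serves to reach values of $k$ above five. Choose distinct even tags $t_0,\dots,t_m$ larger than all tags in $T\cup\mathit{reach}(\mathcal C)$. Put $\omega=\langle t_0,\kappa_1,0\rangle$ and
$$S^\circ=F\cup\mathit{reach}(\mathcal C)\cup\bigcup_{i\in[m]}\{\langle t_i,\kappa_1,(a,-ia)\rangle:a\in\mathbb N\},\qquad S=S^\circ\cup\{\omega\}.$$
By construction and Lemma 5, $S$ has the following properties.

- **(S1)** Only finitely many tags occur, the markers are non-negative, and all heights lie in $\{\eta_0,\dots,\eta_n\}^*$. In particular, levels are non-negative, each level carries finitely many heights, and level $0$ implies height $0$.
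- **(S2)** The vectors with odd tag are exactly those of $T$.
- **(S3)** The vectors with even tag and level at most $1$ are exactly those in (2). Hence all vectors of level at most $1$ have tags between $-1$ and $M$.

### Counting states

**Lemma 6.** *From $\mathcal E$ and $m$ one can compute a multi-source ℤ-VASS for $S^\circ$ with $m+5$ states whose only simple cycles are self-loops. If $\mathcal E$ is solvable, then $S^\circ$ is also the reachability set of a multi-source ℤ-VASS with $m+4$ states.*

*Proof.* In both cases we use $\mathcal C$, and one state with a self-loop for each of the $m$ rays. The set $F$ is generated by three further states. Their self-loops increment $\alpha$ only, $\beta$ only, and either marker, respectively. This proves the first claim.

Now let $z_1,\dots,z_n$ solve $\mathcal E$. By (S2), it suffices to give a two-state machine whose reachability set lies between $F$ and $T$.

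Its states are $p$, with a self-loop incrementing $\alpha$, and $q$, with a self-loop incrementing $\beta$. For each $j\in[n]$ there is a transition from $p$ to $q$ with effect $\langle0,\eta_j,z_j\rangle$. There is one transition from $q$ to $p$, with effect $\langle0,\eta_0,0\rangle$. The initial configurations are:

- $p\langle\tau,0,0\rangle$, for $\tau\in\{-1,M\}$ and for all $\tau=\tau_c$;
- $q\langle\tau,0,0\rangle$, for $\tau\in\{-1,M,1,\sigma_0\}$;
- $p\langle\sigma_j,0,-z_j\rangle$, for $j\in[n]$.

Every run keeps its tag and stays within $\Theta\times H$, and its level counts its changes of state. Runs with no change yield exactly rows 1–3, apart from vectors in free cells. Runs with one change yield exactly row 4, apart from vectors in free cells; in particular, they avoid rows 5 and 6.

A run ending in a cell of row 7 starts in $p\langle\tau_c,0,0\rangle$ and has even level. Its height and data are therefore $\sum_j\lambda_j\kappa_j$ and $\sum_j\lambda_jz_j$ for some $\lambda\in\mathbb N^n$. By (1), its final value lies in $T$. ∎

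The next lemma shows that this is essentially the only way to save a state.

**Lemma 7.** *Let $\mathcal B$ be a multi-source ℤ-VASS with at most $m+4$ states. If $\mathit{reach}(\mathcal B)\subseteq S$ and $S\setminus\mathit{reach}(\mathcal B)$ is finite, then $\mathcal E$ is solvable.*

*Proof.* By (S1) and pumping, every cycle has effect zero on the tag and non-negative effect on the markers and the level. Call a cycle *flat* if its effect on the level is zero. By (S1) again, a flat cycle has effect zero on the height. Pumping it therefore does not change the cell in which a run ends.

Decompose a run of final level at most $2$ into a simple path and simple cycles. The number of non-flat cycles is bounded by a constant depending only on $\mathcal B$. Hence:

> (∗) If a run ends at level at most $2$ and some counter is sufficiently large in absolute value, then the run visits a state on a flat cycle whose effect on that counter is non-zero and has the same sign.

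*Step 1: the data states.* A *data state* is a state on a flat cycle with non-zero data effect. Consider the $m+2$ cells $(0,0)$, $(2,0)$ and $(t_i,\kappa_1)$ for $i\in[m]$. In these cells, the data of $S$ range over
$$\mathbb N^2,\qquad-\mathbb N^2,\qquad\mathbb N\cdot(1,-i),$$
respectively. Any two of these cones meet only in $0$.

For each of these cells, (∗) gives a run that ends in the cell and visits a data state. By pumping, all flat cycles through that state have their data effect in the corresponding cone. So there are at least $m+2$ distinct data states.

A run ending in $F$ visits no data state, since the cells in rows 1–4 admit only $z=0$.

*Step 2: the remaining two states.* An *$\alpha$-cycle* is a flat cycle with positive effect on $\alpha$; *$\beta$-cycles* are defined likewise. A run ending in row 1 cannot visit both a state on an $\alpha$-cycle and a state on a $\beta$-cycle, since pumping both would violate $\alpha\beta=0$.

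Apply (∗) to a run ending in $(-1;a,0;0;0)$ with $a$ large. It visits a state $p$ that lies on an $\alpha$-cycle, lies on no $\beta$-cycle, and is not a data state. Symmetrically, there is a state $q$ that lies on a $\beta$-cycle, lies on no $\alpha$-cycle, and is not a data state. Together with Step 1, this accounts for all states. Hence runs ending in $F$ visit only $p$ and $q$.

A run ending in rows 1–3 with $\alpha>0$ cannot visit $q$, again by pumping. It therefore ends in $p$. The symmetric statement holds for $\beta$. Thus, for all large $a$, the following configurations are reachable:
$$p(\tau;a,0;0;0)\ \text{ for }\tau\in\{-1,M\}\text{ and all }\tau=\tau_c,\qquad q(\tau;0,a;0;0)\ \text{ for }\tau\in\{-1,M,1\}.\tag{3}$$

*Step 3: transitions leaving $p$ and $q$.* Apply such a transition to the configurations (3). By (S1), its level effect is non-negative, and if that effect is zero, then so is its height effect. If its level effect is at most $1$, then its tag effect is zero. This follows from (S3), since the transition applies both at tag $-1$ and at tag $M$.

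Call a transition from $p$ to $q$, or from $q$ to $p$, a *switch*. Every switch has level effect at least $1$. Otherwise, applying it at tag $-1$ would give a run that ends in row 1 and visits both $p$ and $q$.

*Step 4: forced switches.* Let $0\le j\le n$, and take a run ending in $(\sigma_j;a,a;\eta_j;0)$ with $a$ large. This vector is in $F$, so the run visits only $p$ and $q$. By (∗), it visits both.

The final level is $1$. By Step 3, the run starts at level $0$, contains exactly one switch $y_j$, and otherwise uses only transitions with height effect zero. Therefore $y_j$ has height effect $\eta_j$ and tag effect zero.

If $j\ge1$ and $y_j$ left $q$, then applying it to $q(1;0,a;0;0)$ would lead into a cell of row 6. If $y_0$ left $p$, then applying it to $p(\tau_c;a,0;0;0)$ would lead into a cell of row 5. Both are impossible. So $y_1,\dots,y_n$ go from $p$ to $q$, and $y_0$ goes from $q$ to $p$.

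*Step 5: the solution.* For $j\in[n]$, the cycle $y_jy_0$ at $p$ has tag effect zero and height effect $\kappa_j$. Let $z_j\in\mathbb Z^2$ be its data effect.

Let $c$ be a constraint and $\lambda\in\mathbb N^n$. Starting from $p(\tau_c;a,0;0;0)$, take each cycle $y_jy_0$ exactly $\lambda_j$ times. We reach the cell $(\tau_c,\sum_j\lambda_j\kappa_j)$ with data $\sum_j\lambda_jz_j$. Row 7 gives (1), so $z_1,\dots,z_n$ solve $\mathcal E$ by Lemma 4. ∎

*Proof of Theorem 2.* Put $m=k-5$. A multi-source ℤ-VASS for $S^\circ$ becomes a ℤ-VASS for $S$ if we add a fresh initial state with value $\omega$ and a transition from it to each former initial configuration. By Lemma 6, we can thus compute a ℤ-VASS $\mathcal A$ for $S$ with $k+1$ states and no simple cycles other than self-loops. If $\mathcal E$ is solvable, we also obtain one with $k$ states.

Conversely, let a ℤ-VASS with at most $k$ states and initial configuration $q_0(v_0)$ have reachability set $S$. Only finitely many tags occur in $S$, and $\omega$ is the only vector with tag $t_0$. Pumping on a run to $\omega$ therefore shows that every cycle through $q_0$ has effect zero. Hence $v_0$ is the only value reachable in $q_0$.

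Delete $q_0$, and declare all successors of $q_0(v_0)$ in other states to be initial. The resulting multi-source ℤ-VASS has at most $m+4$ states. It reaches only vectors of $S$, and it reaches all of them except possibly $v_0$. By Lemma 7, $\mathcal E$ is solvable. The theorem now follows from Lemma 3. ∎

**Corollary 8.**

*(a) For every computable function $f$, there is a six-state ℤ-VASS $\mathcal A$ of dimension eight that has five-state equivalents, all of which have size greater than $f(|\mathcal A|)$.*

*(b) It is undecidable whether a six-state automaton over $\mathbb Z^8$ accepts the same set as some five-state automaton.*

*Proof.* If (a) failed, we could decide the problem of Theorem 2 for $k=5$ by finitely many equivalence tests.

For (b), translate $S$ by $-\omega$. The machines built in the proof of Theorem 2 then start with value $0$, and we make all their states accepting. The converse direction follows from Lemma 1. ∎

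## 4 State Minimization for ℤ-VASS$_\mathrm{R}$

Resets give a competing machine further ways to save states, and they invalidate pumping. We avoid this difficulty by a change of coordinates, after which every reset either erases the whole value or acts as a translation.

For $v\in\mathbb Z^d$, let $V(v)\in\mathbb Z^{2d-1}$ list the values of the polynomial $\sum_{j\in[d]}v(j)X^{j-1}$ at $1,\dots,2d-1$. The map $V$ is linear and injective. Moreover, a vector in its image with at least $d$ zero components is zero.

**Lemma 9.** *A non-empty set $U\subseteq\mathbb Z^d$ is the reachability set of a multi-source ℤ-VASS with at most $k$ states if, and only if, $V(U)$ is the reachability set of a ℤ-VASS$_\mathrm{R}$ with at most $k$ states. The translation from left to right is effective.*

*Proof.* Given a multi-source ℤ-VASS, apply $V$ to all its vectors and keep one initial configuration. From the state of that configuration, add a transition to each other initial configuration that resets all counters and adds the required vector.

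Conversely, let a ℤ-VASS$_\mathrm{R}$ have reachability set $V(U)$, and consider a transition with reset set $R$. Let $\delta$ be the difference of two values reachable in its source state. Then $\delta_{|R}$ is the difference of their successors, so both $\delta$ and $\delta_{|R}$ lie in $V(\mathbb Z^d)$. There are two cases.

- If $|R|\ge d$, then $\delta_{|R}$ has at least $d$ zero components and hence vanishes. So the transition always leads to the same configuration. Delete the transition and make that configuration initial.
- If $|R|<d$, then $\delta-\delta_{|R}$ has at least $d$ zero components and hence vanishes. So the transition acts on reachable values as a translation by a vector of $V(\mathbb Z^d)$. Replace it by that translation.

The reachable configurations are unchanged. Applying $V^{-1}$ gives the required multi-source ℤ-VASS. ∎

**Theorem 10.** *For every $k\ge4$, $k$-state minimization for ℤ-VASS$_\mathrm{R}$ is $\Sigma_1^0$-complete, already for inputs of dimension fifteen with $k+1$ states.*

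*Proof.* Put $m=k-4$. By Lemmas 6 and 9, we can compute a ℤ-VASS$_\mathrm{R}$ with $k+1$ states and reachability set $V(S^\circ)\subseteq\mathbb Z^{15}$. By Lemmas 6, 7 and 9, it has an equivalent with at most $k$ states if, and only if, $\mathcal E$ is solvable. ∎

## 5 Minimization to One or Two States is Decidable

The reduction above uses a cycle through two states other than the initial one. With at most two states there is no such cycle, and the problem can be reduced to Presburger arithmetic. The one-state case amounts to recognizing linear sets and is presumably folklore.

**Theorem 11.** *For $k\in\{1,2\}$, $k$-state minimization for ℤ-VASS is decidable, with the dimension as part of the input.*

*Proof.* Compute a semi-linear representation of $U=\mathit{reach}(\mathcal A)$, and let $P$ be the set of all its periods. The set
$$\Gamma=\{v\in\mathbb Z^d:U+v\subseteq U\}$$
is a Presburger-definable monoid. For a fixed vector, it is therefore decidable whether some positive multiple of it lies in $\Gamma$.

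*One state.* The reachability sets of one-state ℤ-VASS are the linear sets. We claim that $U$ is linear if, and only if, $U\subseteq b+\Gamma$ for some $b\in U$ and every element of $P$ has a positive multiple in $\Gamma$. Both conditions are decidable.

Necessity follows from (F1). For sufficiency, choose $N\ge1$ with $NP\subseteq\Gamma$. Then $U$ is contained in $B+(NP)^*$ for some finite $B\subseteq U$. Hence $U=b+((B-b)\cup NP)^*$.

*Two states: a criterion.* The reachability sets of ℤ-VASS with at most two states are exactly the sets
$$(b+M_0)\cup(B+M_1),\tag{4}$$
where $B$ is finite, possibly empty, and $M_0\subseteq M_1$ are finitely generated monoids. To see this, let $M_0$ be generated by the self-loops at the initial state and $M_1$ by all simple cycles. Every run that visits both states can pump all of $M_1$. Conversely, any set (4) is generated by two states with self-loops for $M_0$ and $M_1$, joined by transitions with effects $B-b$.

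For $N\ge1$, let
$$U_N=\{x\in U:x+(NP)^*\not\subseteq U\}.$$
Replacing $N$ by a multiple can only shrink $U_N$. We claim that $U$ has the form (4) if, and only if,
$$U_N\subseteq b+M_0\quad\text{for some }N\ge1,\ b\in U\text{ and finitely generated monoid }M_0\subseteq\Gamma.\tag{5}$$

Suppose that $U$ has the form (4). Then $M_0\subseteq\Gamma$, and by (F1) we have $NP\subseteq M_1$ for some $N$. So $B+M_1$ is disjoint from $U_N$, which gives (5).

Conversely, assume (5). The set $U\setminus U_N$ is closed under adding $NP$ and $\Gamma$, and it is contained in finitely many translates of $(NP)^*$. By Dickson's lemma, it equals $B+(NP)^*$ for a finite set $B$. Taking $M_1=M_0+(NP)^*$ gives (4).

*Two states: deciding the criterion.* Regard $P$ as a matrix with $e$ columns, and consider the semi-linear set
$$W=\{(x,\mu)\in U\times\mathbb N^e:x+P\mu\notin U\}.$$
Then $U_N$ consists of those $x$ for which $(x,\mu)\in W$ for some $\mu\equiv0\pmod N$.

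Write $W$ as a finite union of components $\{(x(\lambda),\mu(\lambda)):\lambda\in\mathbb N^r\}$. Here $x$ and $\mu$ are affine maps whose linear parts have columns $x_l$ and $\mu_l$. Discard every component with $0\notin\mu(\mathbb Z^r)$. By (F2), these contribute nothing to $U_N$ once $N$ is sufficiently divisible.

Each remaining component contributes to every $U_N$, and its contribution is closed under adding the vectors $Nx_l$. By (F1), condition (5) therefore requires every $x_l$ to have a positive multiple in $\Gamma$. Reject if this fails. Otherwise, compute $L\ge1$ such that all vectors $Lx_l$ lie in $\Gamma$.

For multiples $N$ of $L$, the contribution of a component is generated from finitely many of its elements by adding the vectors $Nx_l\in\Gamma$. Finite generation in (5) is thus automatic. It remains to decide whether $U_N\subseteq b+\Gamma$ for some $b\in U$ and some $N$.

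For a remaining component and a vector $b$, put
$$X_b=\{\lambda\in\mathbb N^r:x(\lambda)\notin b+\Gamma\}.$$
We need an $N$ such that, in each component, no $\lambda\in X_b$ satisfies $\mu(\lambda)\equiv0\pmod N$.

Since $Lx_l\in\Gamma$, the set $X_b$ is downward closed within each residue class modulo $L$. It is therefore a finite union of sets $\lambda+L\,\mathbb N^I$, where $I\subseteq[r]$ and $\mathbb N^I$ denotes the vectors of $\mathbb N^r$ supported on $I$. By (F2), a suitable $N$ exists if, and only if, there is no component with a set $I$ and a vector $\lambda$ such that
$$\lambda+L\,\mathbb N^I\subseteq X_b\qquad\text{and}\qquad\mu(\lambda)\in\sum_{l\in I}\mathbb Z\,L\mu_l.$$
There are finitely many components and sets $I$, so this is a Presburger condition on $b$. We can thus decide whether some $b\in U$ satisfies it. ∎

## 6 Concluding Remarks

Equivalence of ℤ-VASS is decidable, yet the least number of states of an equivalent machine cannot be computed. The undecidability appears at five states in dimension eight, and at four states in dimension fifteen when resets are allowed. Its source is a pair of transitions that are each required on their own and that together form a cycle.

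Without resets, our results leave open the cases $k=3$ and $k=4$; with resets, they leave open $k\le3$. We also do not know the least dimension in which undecidability occurs. Finally, Lemma 6 uses negative initial values to cancel the unknown effects $z_j$. Our proof therefore does not apply to automata over $\mathbb N^d$, that is, to word-labeled finite automata up to Parikh equivalence.
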